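\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\gC}{\mathsf{C}}
\newcommand{\gD}{\mathsf{D}}
\newcommand{\gT}{\mathsf{T}}
\newcommand{\gO}{\mathsf{O}}
\newcommand{\gI}{\mathsf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\title{Fast Approximate Maximum Likelihood for Multi-Reference Alignment at Every Noise Level and with Any Rotational Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

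\begin{document}
\maketitle

\begin{abstract}
Kreymer, Balanov and Bendory introduced a non-iterative, likelihood-based frequency marching estimator for multi-reference alignment over $\SO(3)$. They proved it consistent as the noise level $\sigma$ tends to infinity, for generic volumes of bandlimit $L$ with at least $2L+1$ radial shells. Their rank hypothesis excludes every symmetric molecule. We give a marching estimator that recovers a generic volume with any rotational symmetry group, without being told the group. From $n$ observations its error is $\OP((\sigma+\sigma^3)/\sqrt n)$, at every noise level and for arbitrary rotations. For uniform rotations this rate is optimal. Two shells suffice for every $L$, and one suffices unless the group is trivial, $\gC_2$ or $\gD_2$. We also answer a question of Bendory, Edidin, Katz and Kreymer: with these numbers of shells, invariants of degree at most three distinguish a generic symmetric volume from all inequivalent volumes. The only exception is tetrahedral symmetry at $L=3$, and the shell counts are sharp.
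\end{abstract}

\section{Introduction}

In multi-reference alignment (MRA) over $\SO(3)$, one observes $n$ noisy copies of a three-dimensional volume, each in an unknown orientation, and wishes to reconstruct the volume. The model idealizes subtomogram averaging in cryo-electron tomography. When the noise level $\sigma$ is large and the orientations are uniform, the sample complexity is governed by the least degree of invariant polynomials that identify the volume. If that degree is three, $n$ must grow faster than $\sigma^6$ \cite{perry,bnr,bandeira}.

Kreymer, Balanov and Bendory \cite{kbb} proposed a fast approximation to the maximum likelihood estimator (MLE). It recovers the spherical-harmonic bands one at a time, using the posterior distribution of each rotation given the bands already found. Their main result \cite[Theorem 3.3]{kbb} is consistency as $\sigma\to\infty$ and $n/\sigma^6\to\infty$. It assumes uniform rotations, $R\geq 2L+1$ radial shells at bandlimit $L$, and generic coefficient matrices of full row rank. The proof is a Taylor expansion in $1/\sigma$, so it does not cover any fixed noise level. The rank hypothesis is a second restriction. If a volume has a nontrivial rotational symmetry, its degree-one coefficient matrix has rank at most one, however many shells are used. Such symmetries are common in structural biology. For example, the channel TRPV1 used in the experiments of \cite{kbb} has a four-fold axis.

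The theory of invariants has the same restriction. Frequency marching from the bispectrum was studied in \cite{bandeira,lm,es}, and Bendory, Edidin, Katz and Kreymer \cite[Theorem 2.2]{bekk} proved that three shells suffice to identify a generic volume. A generic volume has no symmetry, and they ask whether their conclusion extends to generic symmetric volumes \cite[Remark 2.4]{bekk}. The closest result in that direction that we know is Kakarala's completeness theorem for homogeneous spaces \cite{kakarala}. It requires Fourier coefficients of maximal rank at all frequencies, so it covers neither bandlimited volumes nor a bounded number of shells. Sharon and Xu \cite{sx} test for the symmetry of one-dimensional signals. For generic signals, rates for the full MLE and for moment matching are studied in \cite{fan,bbe}, and generic non-uniform rotations lower the sample complexity to $\sigma^4$ \cite{bekks}.

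We remove both restrictions. The statistical step is to replace the low-SNR expansion by an exact regression identity. This gives a band update with error $\OP((\sigma+\sigma^3)/\sqrt n)$ for every compact group and every noise level (Theorem~\ref{thm:step}). The same rate follows for the estimators of \cite{kbb}, without their genericity hypothesis (Corollary~\ref{cor:kbb}).

The algebraic step concerns a generic volume with symmetry group $H$. We show that products of lower bands span all $H$-invariant harmonics of the next degree, except at a few \emph{seed degrees}, where the volume can be recovered by explicit formulas. The resulting estimator attains the same rate for every closed subgroup $H$, with one or two shells and without knowledge of $H$ (Theorem~\ref{thm:main}). The rate is optimal (Theorem~\ref{thm:lower}). To find $H$, one must know that no other volume, symmetric or not, has the same low-order invariants. This is the question of \cite{bekk}, and Theorem~\ref{thm:ident} settles it for all groups and all bandlimits.

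\section{Fast MLE update for MRA over a compact group}
\label{sec:step}

We first analyze a single marching step. Nothing in this section is specific to $\SO(3)$.

\subsection{Statistical model}

Let a compact group $G$ act orthogonally on a finite-dimensional Euclidean space $E$, and on $\R^d$ through a representation $D$. The vector $x\in E$ represents the bands already recovered. The matrix $\beta\in\R^{d\times R}$ represents the next band, and its columns lie in a known subspace $W\subseteq\R^d$. We observe
\begin{equation}
X_j=\omega_jx+\sigma\xi_j,\qquad Z_j=D(\omega_j)\beta+\sigma\zeta_j,\qquad j=1,\ldots,n.
\end{equation}
The $\omega_j$ are Haar distributed, the entries of $\xi_j,\zeta_j$ are standard Gaussian, all of these are independent, and $\sigma$ is known. We assume the following.
\begin{itemize}
\item[(A1)] $D$ has no nonzero fixed vector and no irreducible constituent in common with $E$.
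\item[(A2)] Every vector in $W$ equals $C(x,x)$ for some equivariant bilinear map $C:E\times E\to\R^d$.
\end{itemize}
Throughout the paper the signal is fixed, $n\to\infty$, and $\sigma=\sigma_n>0$ is an arbitrary sequence. It may be constant, tend to zero or tend to infinity. We put
\begin{equation}
\eps_n=\frac{\sigma+\sigma^3}{\sqrt n}.
\end{equation}
Norms of matrices are Frobenius norms, and $A_n=\OP(a_n)$ means that $\|A_n\|/a_n$ is bounded in probability.

\subsection{The band update}

For a candidate value $g\in E$ of the lower bands, define the posterior mean
\begin{equation}
\mu_j(g)=\frac{\int_G D(\nu)\,e^{\langle X_j,\nu g\rangle/\sigma^2}d\nu}{\int_G e^{\langle X_j,\nu g\rangle/\sigma^2}d\nu}.
\label{eq:mu}
\end{equation}
This is the ratio of integrals computed in \cite{kbb}. As in the theorems there, we take the integrals to be exact. By Bayes' rule,
\[
\E[Z_j\mid X_j]=\mu_j(x)\beta
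\]
at every noise level. We therefore regress $Z_j$ on $\mu_j(\widehat x)$, where $\widehat x$ is the current estimate of $x$. Let the columns of $U$ be an orthonormal basis of $W$, and set
\begin{equation}
\widehat\Gamma=\frac1n\sum_{j=1}^nU^\top\mu_j(\widehat x)^\top\mu_j(\widehat x)U,
\qquad
\widehat\beta=U\widehat\Gamma^{-1}\frac1n\sum_{j=1}^nU^\top\mu_j(\widehat x)^\top Z_j .
\label{eq:update}
\end{equation}
Replacing an unobserved regressor by its conditional mean is known in statistics as regression calibration \cite{carroll}. The update \eqref{eq:update} does not factor a Gram matrix and places no condition on the rank of $\beta$.

\subsection{Accuracy of the band update}

\begin{thm}[One marching step]
\label{thm:step}
Assume (A1), (A2) and $\eps_n\to0$. Let $\widehat x$ be any estimate, possibly computed from the same observations, with $\widehat x-x=\OP(\eps_n)$. Then
\[
\widehat\beta-\beta=\OP(\eps_n).
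\]
Moreover, $(1+\sigma^4)\widehat\Gamma$ and its inverse are $\OP(1)$.
\end{thm}

Appendix~\ref{app:step} contains the proof. Condition (A2) supplies an unbiased estimator of $D(\omega_j)U$ that is quadratic in $X_j$. Comparing the posterior mean with this estimator bounds the normal matrix from below at all noise levels at once.

The theorem also applies to the algorithms of \cite{kbb}. We read them in real coordinates, with noise variance $\sigma^2$ per coordinate.

\begin{cor}[The estimators of \cite{kbb} at every noise level]
\label{cor:kbb}
Let $\eps_n\to0$. Over $\SO(2)$, Algorithm~1 of \cite{kbb} has error $\OP(\eps_n)$, up to a rotation, whenever the Fourier coefficients at frequencies $1,\ldots,L$ are nonzero. Over $\SO(3)$, the same holds for Algorithm~2 of \cite{kbb} for every volume whose coefficient matrices have full row rank, provided that the sign of the degree-one band is chosen from its estimated $3\times3$ minors.
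\end{cor}

This choice of sign is the invariant test mentioned in \cite[Remark 3.1]{kbb}. The corollary is proved in Appendix~\ref{app:cor}.

\section{Fast MLE algorithm for symmetric volumes over $\SO(3)$}
\label{sec:so3}

\subsection{Statistical model}

Let $V_\ell\cong\R^{2\ell+1}$ be the space of real spherical harmonics of degree $\ell$, with the orthogonal action $D_\ell$ of $\SO(3)$. A volume with bandlimit $L\geq1$ and $R$ shells is an element $F=(F_0,\ldots,F_L)$ of $V=\bigoplus_{\ell=0}^LV_\ell^R$. The columns of $F_\ell$ are denoted $f_{\ell,1},\ldots,f_{\ell,R}$. We observe
\begin{equation}
Y_j=\omega_jF+\sigma\xi_j,\qquad j=1,\ldots,n,
\label{eq:model}
\end{equation}
with independent standard Gaussian vectors $\xi_j\in V$. The rotations $\omega_j$ are now arbitrary, deterministic or random, as long as they are independent of the noise. The error is measured by $\dist(F',F)=\min_{\nu\in\SO(3)}\|F'-\nu F\|$.

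For a closed subgroup $H\subseteq\SO(3)$, let $V^H$ and $V_\ell^H$ be the subspaces fixed by $H$. A statement holds for \emph{generic} $F\in V^H$ if it holds outside a proper algebraic subset of $V^H$. Up to conjugacy, the closed subgroups are the cyclic groups $\gC_k$, the dihedral groups $\gD_k$, the tetrahedral, octahedral and icosahedral groups $\gT,\gO,\gI$, and $\SO(2)$, $\mathsf O(2)$, $\SO(3)$. We take $\gC_k$ to rotate about the $z$-axis, $\gD_k$ to contain also the half-turn about the $x$-axis, and $\gT\subset\gO$ to preserve the coordinate cube. For $k>L$, the groups $\gC_k$ and $\gD_k$ have the same fixed spaces as $\SO(2)$ and $\mathsf O(2)$. It is therefore enough to consider the groups in Table~\ref{tab:seeds} with $k\leq L+2$. We put
\[
R_H=2\quad\text{for }H=\gC_1,\gC_2,\gD_2,\qquad R_H=1\quad\text{for every other }H .
\]

For $|a-b|\leq\ell\leq a+b$, let $[\cdot,\cdot]_\ell:V_a\times V_b\to V_\ell$ be the Clebsch--Gordan coupling, the nonzero equivariant bilinear map, which is unique up to scale. Let $M(F)$ be the vector consisting of $F_0$ and of the Gram and bispectrum entries
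\[
\langle f_{\ell,q},f_{\ell,q'}\rangle,\qquad \langle[f_{a,q},f_{b,q'}]_\ell,f_{\ell,q''}\rangle,\qquad 1\leq a,b,\ell\leq L.
\]
Then $M(F)=M(F')$ exactly when all invariant polynomials of degree at most three agree at $F$ and $F'$.

We identify $V_1$ with $\R^3$ and $V_2$ with the traceless symmetric matrices. Let $J_1,J_2,J_3$ be the skew-symmetric generators of the rotations about the coordinate axes, and let $J_v=\sum_iv_iJ_i$. On $V_\ell$ we have $\sum_iJ_i^2=-\ell(\ell+1)$, and $J_3$ has eigenvalues $\sqrt{-1}\,m$ for $|m|\leq\ell$. We call $m$ the \emph{weight}, and call vectors of weight zero \emph{zonal}.

\subsection{Fast approximate MLE in the presence of symmetry}

\subsubsection{Marching degrees and seed degrees}

Define
\[
S_\ell(F)=\spn\{[f_{a,q},f_{b,q'}]_\ell:\ 1\leq a,b<\ell\leq a+b,\ 1\leq q,q'\leq R\}.
\]
This space depends only on the bands below $\ell$, and it lies in $V_\ell^H$ when $F\in V^H$. If it equals $V_\ell^H$, then (A1) and (A2) hold with
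\begin{equation}
x=(F_1,\ldots,F_{\ell-1}),\qquad D=D_\ell,\qquad W=V_\ell^H,\qquad\beta=F_\ell.
\label{eq:dictionary}
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccccc}
$H$&$\gC_1$&$\gC_1$&$\gC_k$&$\gD_2$&$\gD_k$&$\gT$&$\gO$&$\gI$&$\SO(3)$\\
&$(R\geq3)$&$(R=2)$&$(k\geq2)$&&$(k\geq3)$&&&&\\ \hline
seed degrees&$1$&$1,2,3$&$1,k$&$2$&$2,k$&$3$&$4$&$6$&none
\end{tabular}
\caption{The seed degrees of each symmetry group.}
\label{tab:seeds}
\end{table}

\begin{lemma}[Spanning]
\label{lem:span}
Let $R\geq R_H$ and let $F\in V^H$ be generic. Then $S_\ell(F)=V_\ell^H$ for every $1\leq\ell\leq L$ that is not a seed degree.
\end{lemma}

The proof, in Appendix~\ref{app:span}, gives an explicit witness for every group and every degree.

\subsubsection{Preliminary estimates}
\label{sec:seeds}

With $\Delta$ the Laplacian on $V$, we estimate the invariants by
\begin{equation}
\widehat M=\frac1n\sum_{j=1}^n\Big(M-\frac{\sigma^2}2\Delta M\Big)(Y_j).
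\label{eq:Mhat}
\end{equation}
We now describe how to obtain a seed band from $M(F)$ and the lower bands. The algorithm applies the same formulas to $\widehat M$ and the estimated lower bands.

Let $\ell$ be a seed degree, let $N$ be the orthogonal complement of $S=S_\ell(F)$ in $V_\ell^H$, and write
\begin{equation}
f_{\ell,q}=p_q+g_q,\qquad p_q\in S,\quad g_q\in N.
\label{eq:split}
\end{equation}
At the first seed degree, $S=0$. At $\ell=k$ for $\gC_k$ ($k\geq2$) or $\gD_k$ ($k\geq3$), the lower bands are zonal and, generically, $S$ is the zonal part of $V_k^H$. Then $N$ is the plane $P_k\subset V_k$ of weights $\pm k$ for $\gC_k$, and a line in that plane for $\gD_k$.

The bispectrum gives the inner products of $p_q$ with a spanning set of $S$, so we find $p_q$ by linear least squares. Subtraction then gives the Gram matrix of the $g_q$. Generically it has rank $r_0=\min\{\dim N,R\}$ and an invertible leading $r_0\times r_0$ block. We read the first $r_0$ rows of its upper triangular Cholesky factor as coordinates in an orthonormal basis of $N$. This determines the $g_q$ up to a common orthogonal map of $N$. Three corrections are needed.
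\begin{itemize}
\item[(S1)] In the following cases we reverse the last coordinate of $N$, if necessary, so that the listed invariant has the sign prescribed by $M(F)$:
\[
\begin{array}{ll}
\det(f_{1,1},f_{1,2},f_{1,3})&\text{for }\gC_1,\ R\geq3,\ \ell=1;\\
\langle J_{f_{1,1}}f_{k,1},f_{k,2}\rangle&\text{for }\gC_k,\ R\geq2,\ \ell=k\geq2;\\
\langle[f_{\ell,1},f_{\ell,1}]_\ell,f_{\ell,1}\rangle&\text{for }\gD_k\ (k\geq3),\ \gO,\ \gI\text{ at the first seed degree}.
\end{array}
\]
\item[(S2)] For $\gD_2$, the space $N$ consists of the diagonal traceless matrices. Here we instead take $f_{2,1}$ to be the one with increasing entries and the prescribed $\tr f_{2,1}^2$ and $\tr f_{2,1}^3$. We find $f_{2,q}$ from the Vandermonde system that prescribes $\tr(f_{2,1}^if_{2,q})$ for $i=0,1,2$.
\item[(S3)] For $\gC_1$ with $R=2$ and $\ell=2,3$, we replace $g_q$ by $Qg_q$, where $Q\in\mathsf O(N)$ is chosen to match the two invariants
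\begin{equation}
\Phi(Q)=\big(\langle J_{f_{1,i}}(p_1+Qg_1),\,p_2+Qg_2\rangle\big)_{i=1,2}.
\label{eq:Phi}
\end{equation}
By Lemma~\ref{lem:two} below, this is a $2\times2$ linear system on each component of $\mathsf O(N)$. We solve both systems, keep the solution nearer to the unit circle, and normalize it.
\end{itemize}

\begin{lemma}[Two shells without symmetry]
\label{lem:two}
Let $H=\gC_1$, $R=2$, $\ell\in\{2,3\}$, and let $F$ be generic, with $p_q,g_q$ as in \eqref{eq:split}. Then $N$ is a plane with basis $g_1,g_2$. Parametrize each component of $\mathsf O(N)$ by an angle $\theta$. On each component, $\Phi(Q)=\Phi(I)$ is a nonsingular linear system in $(\cos\theta,\sin\theta)$, and the solution of the system for the reflections is not on the unit circle.
\end{lemma}

The lemma is proved in Appendix~\ref{app:two}.

\subsubsection{The algorithm}

Algorithm~\ref{alg:main} makes one sweep for each candidate group and returns the most symmetric reconstruction that fits the invariants. If a formula is undefined, or no candidate is accepted, the result of that step is taken to be zero. When $H$ is known, a single sweep suffices and only the invariants used at the seed degrees need to be computed.

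\begin{algorithm}[ht]
\caption{Fast approximate MLE with unknown symmetry}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Observations $Y_1,\ldots,Y_n$ and noise level $\sigma$.
\STATE Compute $\widehat M$ from \eqref{eq:Mhat}.
\FOR{each group $H$ in Table~\ref{tab:seeds} with $k\leq L+2$ and $R_H\leq R$}
\STATE Read $\widehat F^H_0$ from $\widehat M$.
\FOR{$\ell=1$ \TO $L$}
\STATE If $\ell$ is a seed degree of $H$, compute $\widehat F_\ell^H$ as in Section~\ref{sec:seeds}.
\STATE Otherwise compute $\widehat F_\ell^H$ from \eqref{eq:update} and \eqref{eq:dictionary}, with $\widehat x=(\widehat F^H_1,\ldots,\widehat F^H_{\ell-1})$. If $V_\ell^H=0$, set $\widehat F_\ell^H=0$.
\ENDFOR
\STATE Accept $H$ if $\|M(\widehat F^H)-\widehat M\|\leq\sqrt{\eps_n}$.
\ENDFOR
\RETURN an accepted group $\widehat H$ that minimizes $\dim V^{\widehat H}$, and $\widehat F=\widehat F^{\widehat H}$.
\end{algorithmic}
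\end{algorithm}

\subsection{Consistency and optimal rate of the frequency marching estimator}

\begin{thm}[Consistency with any symmetry, at every noise level]
\label{thm:main}
Let $H$ be a closed subgroup of $\SO(3)$, let $L\geq1$ and $R\geq R_H$, and let $F\in V^H$ be generic. Consider the model \eqref{eq:model} with arbitrary rotations and with $n/(\sigma^2+\sigma^6)\to\infty$. Then the output of Algorithm~\ref{alg:main} satisfies
\[
\dist(\widehat F,F)=\OP\Big(\frac{\sigma+\sigma^3}{\sqrt n}\Big).
\]
With probability tending to one, $V^{\widehat H}$ is a rotated copy of $V^H$.
\end{thm}

The setting of \cite[Theorem 3.3]{kbb} is the case $H=\gC_1$, $R\geq2L+1$, $\sigma\to\infty$, with uniform rotations. Appendix~\ref{app:main} proves the theorem by induction on the degree. Seed bands are smooth functions of quantities already estimated, and all other bands are controlled by Theorem~\ref{thm:step}.

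Neither the rate nor the condition on $n$ can be improved, even by an estimator that knows $H$.

\begin{thm}[Optimality]
\label{thm:lower}
Let $R\geq R_H$, let the rotations be independent and uniform, and suppose that $\dim V_\ell^H\geq2$ for some $\ell\leq L$ that is not a seed degree. Then, for any sequence $\sigma_n$, no estimator satisfies $\dist(\widehat F,F)=o_{\mathbb P}(\min\{\eps_n,1\})$ for almost every $F\in V^H$.
\end{thm}

The hypothesis holds for each finite $H$ once $L$ is large enough. The proof in Appendix~\ref{app:lower} follows the moment-matching method of \cite{bnr}.

\subsection{Identifiability from the bispectrum}

The choice of $\widehat H$ rests on the next theorem. No symmetry is assumed of the competing volume $F'$.

\begin{thm}[Identifiability of symmetric volumes]
\label{thm:ident}
Let $H$ be a closed subgroup of $\SO(3)$ and let $L\geq1$.
\begin{itemize}
\item[(a)] Suppose that $R\geq R_H$ and $(H,L)\neq(\gT,3)$. For generic $F\in V^H$, every $F'\in V$ with $M(F')=M(F)$ is a rotation of $F$.
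\item[(b)] This conclusion fails on a nonempty open subset of $V^H$ if $(H,L)=(\gT,3)$ and $R$ is arbitrary, or if $R=1$ and $(H,L)$ is $(\gC_1,2)$, $(\gC_2,2)$ or $(\gD_2,3)$.
\end{itemize}
\end{thm}

Thus $R_H$ is the least number of shells that works at all bandlimits, apart from the tetrahedral exception. Three shells are described as optimal for $H=\gC_1$ in \cite[Remark 5.1]{bekk}. This is correct for marching by linear equations alone, since with two shells $S_2$ and $S_3$ have codimension two. For identifiability, two shells are enough.

At a volume fixed by $H$, the gradient of every invariant lies in $V^H$. A Jacobian criterion therefore cannot exclude competitors that break the symmetry. The proof in Appendix~\ref{app:ident} excludes them by inequalities: in each symmetry class, a suitable low-order invariant takes an extreme value. For the octahedral and icosahedral harmonics, this extremal property goes back to Busse \cite{busse} and to Steinhardt, Nelson and Ronchetti \cite{snr}. We have not located a proof of the global statement that we need, so we include one.

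\section{Discussion and outlook}

The regression identity shows that likelihood-based marching does not need low SNR to be consistent. What it needs is condition (A2), which gives a precise sufficient condition for the extension to other compact groups suggested in \cite[Section 5.1]{kbb}.

As in \cite{kbb}, the volume, bandlimit and number of shells are fixed, and we have not tracked how the constants depend on them or analyzed quadrature error in \eqref{eq:mu}. Theorem~\ref{thm:main} is pointwise in $F$. It makes no uniform claim for volumes whose distance from a more symmetric volume shrinks with $n$. Rates for such nearly symmetric volumes, and the extension to tomographic projections, are not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:step}}
\label{app:step}

Write $(\omega,X,Z)$ for one observation, with noise $(\xi,\zeta)$. Put
\[
u(\nu)=D(\nu)U,\qquad m_g=\mu(g)U,\qquad \tau=\min\{1,\sigma^{-2}\},\qquad\rho=\min\{1,\sigma\}.
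\]
Let $\pi_g$ be the probability measure on $G$ with density proportional to $e^{\langle X,\nu g\rangle/\sigma^2}$. Then $m_g=\pi_g(u)$, and $\pi_x$ is the conditional law of $\omega$ given $X$. Constants do not depend on $n$ or $\sigma$.

\begin{lemma}
\label{lem:post}
For every $\sigma>0$:
\begin{itemize}
\item[(a)] $\|u(\omega)-m_x\|_{L^p}\leq C_p\,\rho$ for all $1\leq p<\infty$;
\item[(b)] $\E[m_x^\top m_x]\succeq c\tau^2I$, where $c>0$;
\item[(c)] there is $\Lambda=\Lambda(X)$ with $\|\Lambda\|_{L^4}\leq C$ such that $\|m_g\|+\|\nabla_gm_g\|\leq\tau\Lambda$ whenever $\|g-x\|\leq\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
By (A2), the $i$-th column of $U$ is $C_i(x,x)$ with $C_i$ equivariant and bilinear. Let $P(y)$ be the matrix with columns $C_i(y,y)$, so that $P(\omega x)=u(\omega)$. The vector $\E\,C_i(\xi,\xi)$ is fixed by $G$, hence zero by (A1). Therefore
\[
\E[P(X)\mid\omega]=u(\omega),\qquad\|P(X)-u(\omega)\|_{L^p}\leq C_p(\sigma+\sigma^2).
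\]
For $\sigma\leq1$, part (a) follows from $u(\omega)-m_x=(u(\omega)-P(X))-\E[u(\omega)-P(X)\mid X]$. For $\sigma\geq1$ it holds because $u$ is bounded. For a unit vector $v$,
\[
1=\E\langle u(\omega)v,P(X)v\rangle=\E\langle m_xv,P(X)v\rangle\leq C\tau^{-1}\big(\E\|m_xv\|^2\big)^{1/2},
\]
which proves (b).

For (c), suppose first that $\sigma\geq1$. Let $\eta(\nu)=\langle X,\nu g\rangle/\sigma^2$ and $B=(1+\|x\|)\|X\|/\sigma\leq C(1+\|\xi\|)$. Both $|\eta|$ and $\|\nabla_g\eta\|$ are at most $B/\sigma$. By (A1) and Schur orthogonality, $\int u\,d\nu=\int u\eta\,d\nu=0$. Hence
\[
m_g=\frac{\int u\,(e^\eta-1-\eta)\,d\nu}{\int e^\eta\,d\nu}.
\]
The numerator and its gradient are bounded by $CB^2e^B/\sigma^2$. The denominator is at least $e^{-B}$, and its gradient is at most $Be^B$. We may take $\Lambda=C(1+B)^3e^{4B}$.

Now let $\sigma\leq1$. Since $m_g$ is bounded, only its gradient matters. Put $A(\nu)=\|X-\nu x\|/\sigma$. For $\delta\in E$ we have $\langle X,\nu\delta\rangle=\langle X-\nu x,\nu\delta\rangle+\langle x,\delta\rangle$, and the last term does not depend on $\nu$. Taking $\delta=g-x$, of norm at most $\sigma$, gives $d\pi_g/d\pi_x=e^h/\pi_x(e^h)$ with $|h|\leq A$. By Jensen's inequality,
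\[
d\pi_g/d\pi_x\leq e^A\,\pi_x(e^A).
\]
The derivative of $m_g$ in a unit direction $\delta$ is $\sigma^{-2}\operatorname{Cov}_{\pi_g}\big(u(\nu),\langle X-\nu x,\nu\delta\rangle\big)$. By Cauchy--Schwarz, its norm is at most
\[
\sigma^{-1}\,\pi_x(e^A)\;\pi_x\big(\|u-m_x\|^2e^A\big)^{1/2}\;\pi_x\big(A^2e^A\big)^{1/2}.
\]
This bound does not depend on $g$. Each $\pi_x(\cdot)$ is a conditional expectation given $X$, and $A(\omega)=\|\xi\|$. By (a) and the inequalities of Jensen and H\"older, the bound has $L^4$ norm at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Since $\eps_n/\rho\leq\max\{\eps_n,2/\sqrt n\}\to0$, we may work on the event $\|\widehat x-x\|\leq\rho$. Write $\E_n$ for the average over the observations. Put $b=U^\top\beta$ and
\[
e=Z-m_xb=(u(\omega)-m_x)b+\sigma\zeta.
\]
Then $\E[e\mid X]=0$, and $\|e\|_{L^4}\leq C\sigma$ by Lemma~\ref{lem:post}(a).

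We use the following form of the bracketing maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdv}. Let centered functions $h_g$ be indexed by a ball of radius at most one in $E$, with $\|h_g\|\leq B$ and $\|h_g-h_{g'}\|\leq B\|g-g'\|$. Then $\E\sup_g\|\E_nh_g\|\leq C\|B\|_{L^2}/\sqrt n$, where $C$ depends only on the dimensions. Taking $h_g=m_g^\top e$ and $B=\tau\Lambda\|e\|$ gives
\[
\E_n[m_{\widehat x}^\top e]=\OP(\tau\sigma/\sqrt n).
\]
By Lemma~\ref{lem:post}(c), both $\E_n[m_{\widehat x}^\top(m_x-m_{\widehat x})]$ and $\widehat\Gamma-\E_n[m_x^\top m_x]$ have norm at most $2\tau^2\|\widehat x-x\|\,\E_n\Lambda^2=\OP(\tau^2\eps_n)$. By Chebyshev's inequality, $\E_n[m_x^\top m_x]-\E[m_x^\top m_x]=\OP(\tau^2/\sqrt n)$. Together with (b) and (c), this proves the claim about $\widehat\Gamma$. Finally,
\[
U^\top\widehat\beta-b=\widehat\Gamma^{-1}\E_n\big[m_{\widehat x}^\top e+m_{\widehat x}^\top(m_x-m_{\widehat x})b\big]
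=\OP\Big(\frac{\sigma}{\tau\sqrt n}+\eps_n\Big)=\OP(\eps_n).\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:kbb}}
\label{app:cor}

If $P$ is a polynomial of degree at most three, then $(P-\frac{\sigma^2}2\Delta P)(y+\sigma\xi)$ has mean $P(y)$. For bounded $y$ its variance is at most $C(\sigma^2+\sigma^6)$. Hence every invariant of degree at most three is estimated with error $\OP(\eps_n)$. In particular,
\begin{equation}
\widehat M-M(F)=\OP(\eps_n).
\label{eq:Mrate}
\end{equation}

Over $\SO(2)$, this handles the mean and the Fourier magnitudes, and the phase at frequency one is fixed by a rotation. At frequency $k\geq2$, condition (A2) holds with $W=\mathbb C$, using the maps $C(x,x')=z\,x[1]x'[k-1]$ for $z\in\mathbb C$. Here $\widehat\Gamma$ is a positive scalar, so the phase chosen in \cite{kbb} is the phase of $\widehat\beta$. The claim follows from Theorem~\ref{thm:step} by induction.

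Over $\SO(3)$, the algorithm of \cite{kbb} first forms $\widetilde F_\ell$ so that $\widetilde F_\ell^\top\widetilde F_\ell$ is the best positive semidefinite approximation of rank at most $2\ell+1$ to the estimated Gram matrix. Thus $\widetilde F_\ell^\top\widetilde F_\ell-F_\ell^\top F_\ell=\OP(\eps_n)$. For $B$ of full row rank, $\min_{Q\text{ orthogonal}}\|QA-B\|\leq C_B\|A^\top A-B^\top B\|$ \cite[Lemma 5.4]{tu}. Hence $F_\ell=Q_\ell\widetilde F_\ell+\OP(\eps_n)$ with random orthogonal matrices $Q_\ell$. After the sign test, $Q_1\in\SO(3)$ with probability tending to one. The later updates commute with a common rotation of all the estimates, so we may assume $\widehat F_1-F_1=\OP(\eps_n)$.

Let $\ell\geq2$. The columns of $F_1$ and $F_{\ell-1}$ span $V_1$ and $V_{\ell-1}$, so (A2) holds with $W=V_\ell$ and $U=I$. The update of \cite{kbb} is $\widehat Q_\ell\widetilde F_\ell$, where $\widehat Q_\ell$ is the orthogonal polar factor of
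\[
\frac1n\sum_j\mu_j(\widehat x)^\top Y_{j,\ell}\widetilde F_\ell^{\dagger}=\widehat\Gamma\widehat\beta\widetilde F_\ell^\dagger=\widehat\Gamma\big(Q_\ell+\OP(\eps_n)\big).
\]
The last equality uses Theorem~\ref{thm:step} and the induction hypothesis. The polar factor of $\widehat\Gamma Q_\ell$ is $Q_\ell$. The polar factor is scale invariant and smooth on invertible matrices, so the bounds on $\widehat\Gamma$ give $\widehat Q_\ell-Q_\ell=\OP(\eps_n)$. This completes the induction.\qed

\section{Proof of Lemma~\ref{lem:span}}
\label{app:span}

The equality $S_\ell(F)=V_\ell^H$ says that some minor, a polynomial in $F$, is nonzero. It is therefore enough to find, separately for each $\ell$, one point of $V^H\otimes\mathbb C$ where it holds. Additional shells only enlarge $S_\ell$.

Identify $V_\ell\otimes\mathbb C$ with the binary forms of degree $2\ell$ in $(s,t)$. The monomial $e_{\ell,m}=s^{\ell+m}t^{\ell-m}$ has weight $m$, and the half-turn about the $x$-axis sends it to $(-1)^\ell e_{\ell,-m}$. Up to scale, $[f,g]_{a+b-j}$ is the $j$-th transvectant \cite{olver},
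\[
\sum_{i=0}^j(-1)^i\binom ji\,(\partial_s^{j-i}\partial_t^if)(\partial_s^i\partial_t^{j-i}g).
\]
For $j=0$ this is the product, and for $j=1$ it is the Jacobian $\{f,g\}$.

Put $c^\pm_{\ell,m}=e_{\ell,m}\pm e_{\ell,-m}$. The $\gC_k$-invariants are spanned by the $e_{\ell,m}$ with $k\mid m$. The $\gD_k$-invariants are spanned by the $c^\pm_{\ell,m}$ with $k\mid m$ and sign $(-1)^\ell$. We use two rules.
\begin{itemize}
\item[(R1)] $e_{a,0}\,c^\pm_{b,m}=c^\pm_{a+b,m}$ and $\{e_{a,0},c^\pm_{b,m}\}=-2am\,c^\mp_{a+b-1,m}$.
\item[(R2)] Let $a,b<\ell$, $0<m\leq a$, $0<m'\leq b$ and $m+m'=\ell$. Then $[e_{a,m},e_{b,m'}]_\ell$ is a nonzero multiple of $e_{\ell,\ell}$. Modulo the weights $\pm(m-m')$, the vector $[c^+_{a,m},c^+_{b,m'}]_\ell$ is a nonzero multiple of $c^\pm_{\ell,\ell}$, with sign $(-1)^{a+b-\ell}$.
\end{itemize}
Rule (R1) is a direct calculation. For (R2), the highest weight vector of $V_\ell$ in $V_a\otimes V_b$ is killed by the raising operator. Its coefficients therefore satisfy a two-term recursion with nonzero factors, and none of them vanishes. The sign arises because exchanging $s$ and $t$ multiplies the $j$-th transvectant by $(-1)^j$.

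\medskip\noindent\emph{The group $\gC_1$ with three shells, $\ell\geq2$.}
In degree $a$ take $e_{a,-a},e_{a,0},e_{a,a}$. Products of degrees $a$ and $\ell-a$ give the weights $0,\pm a,\pm\ell$, for every $1\leq a<\ell$.

\medskip\noindent\emph{The group $\gC_1$ with two shells, $\ell\geq4$.}
Take $f_{a,1}=e_{a,0}$, $f_{1,2}=e_{1,1}$, and $f_{a,2}=c^+_{a,a}$ for $a\geq2$. Products of zonal vectors give weight $0$, and (R1) gives the weights $\pm2,\ldots,\pm(\ell-1)$. Next, $f_{1,2}f_{\ell-1,1}=e_{\ell,1}$. The transvectant $[f_{\ell-2,2},f_{\ell-1,2}]_\ell$ has order $\ell-3\geq1$ and is a nonzero multiple of $c^\pm_{\ell,1}$. This gives the weights $\pm1$. Modulo the weights already obtained, $f_{1,2}f_{\ell-1,2}=e_{\ell,\ell}$ and $f_{2,2}f_{\ell-2,2}=c^+_{\ell,\ell}$.

\medskip\noindent\emph{The group $\gC_2$ with two shells, $\ell\geq3$.}
Take $f_{a,1}=e_{a,0}$ and $f_{a,2}=c^+_{a,2\lfloor a/2\rfloor}$. Zonal products and (R1) give all even weights of modulus less than $\ell$. If $\ell$ is even, (R2) with $(a,b)=(2,\ell-2)$ and $(2,\ell-1)$ gives both $c^+_{\ell,\ell}$ and $c^-_{\ell,\ell}$.

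\medskip\noindent\emph{The group $\gD_2$ with two shells, $\ell\geq3$.}
Take $f_{a,1}=e_{a,0}$ and $f_{a,2}=c^+_{a,a}$ for even $a$, and zero for odd $a$. If $\ell$ is odd, the Jacobians in (R1) give $c^-_{\ell,m}$ for $m=2,4,\ldots,\ell-1$. If $\ell$ is even, products give $c^+_{\ell,m}$ for $m=0,2,\ldots,\ell-2$, and $f_{2,2}f_{\ell-2,2}$ gives $m=\ell$.

\medskip\noindent\emph{The groups $\gC_k$ and $\gD_k$ with $k\geq3$ and one shell.}
For non-seed $\ell<k$, the space $V_\ell^H$ is either zero or spanned by a product of two invariant zonal vectors. Let $\ell>k$ and $K=\lfloor\ell/k\rfloor$. Either $\ell\geq3K+1$, or $\ell\geq 3K$ and $K\geq2$. In both cases $\ell\geq2K+2$. For $1\leq i\leq K$ put
\[
m_i=\begin{cases}(K+1-i)k&\text{if }k\nmid\ell,\\ \max\{K-i,1\}\,k&\text{if }k\mid\ell.\end{cases}
\]
Then $m_i\leq\ell-i$, and the $m_i$ run through all positive multiples of $k$ below $\ell$.

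For $\gC_k$, take $f_a=e_{a,0}$ for $a<\ell-K$, and $f_{\ell-i}=c^+_{\ell-i,m_i}$ for $1\leq i\leq K$. Since $K+1<\ell-K$, the vectors $f_1,\ldots,f_{K+1}$ are zonal. By (R1), $f_if_{\ell-i}$ and $\{f_{i+1},f_{\ell-i}\}$ give the weights $\pm m_i$. The product $f_{K+1}f_{\ell-K-1}$ gives weight zero. If $k\mid\ell$, then $m_1+m_{K-1}=m_1+m_K=\ell$. By (R2), the couplings $[f_{\ell-1},f_{\ell-K+1}]_\ell$ and $[f_{\ell-1},f_{\ell-K}]_\ell$ then give $c^\pm_{\ell,\ell}$ with both signs.

For $\gD_k$, make the same choice, but replace $e_{a,0}$ by zero for odd $a$, and give $f_{\ell-i}$ the sign $(-1)^{\ell-i}$. One of $i,i+1$ is even, so (R1) still gives the invariant of weights $\pm m_i$. If $k\mid\ell$, the invariant $[f_{\ell-1},f_{\ell-K}]_\ell$ has a nonzero component of weight $\ell$, by (R2). Weight zero is needed only for even $\ell$. It is given by $f_af_{\ell-a}$ for an even $a$ with $K<a<\ell-K$. Such an $a$ exists unless $\ell=2K+2$ with $K$ even, which forces $(k,\ell)=(3,6)$. In that case take $f_2=e_{2,0}$, $f_3=c^-_{3,3}$, $f_4=e_{4,0}$, $f_5=c^-_{5,3}$. Then $f_2f_4$, $\{f_2,f_5\}$ and $f_3^2$ form a basis.

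\medskip\noindent\emph{The groups $\gT,\gO,\gI$ with one shell.}
Put $r=3,4,6$, respectively. We use Klein's description of the invariant forms \cite{klein,springer}. The space $V_r^H$ is spanned by one form $\varphi$. Let $\eta=[\varphi,\varphi]_{2r-2}$ be its Hessian and let $\chi=\{\varphi,\eta\}$, of harmonic degree $3r-3$. Then the monomials
\[
\varphi^\alpha\eta^\beta\chi^\gamma,\qquad\alpha,\beta\geq0,\quad\gamma\in\{0,1\},
\]
form a basis of $\bigoplus_\ell V_\ell^H\otimes\mathbb C$. Such a monomial has harmonic degree $\ell=r\alpha+(r-1)(2\beta+3\gamma)$. In a given degree, $\alpha$ determines the monomial and $\alpha\equiv\ell\pmod{r-1}$. Distinct monomials therefore have exponents $\alpha$ that differ by at least two.

In the degrees $2r-2$, $3r-3$ and $4r-3$, the monomials are $\eta$, $\chi$ and $\varphi\chi$, together with $\varphi^2$ and $\varphi^3$ when $r=3$. Take $f_r=\varphi$, $f_{2r-2}=\eta$, $f_{2r}=\varphi^2$ and $f_{3r-2}=\varphi\eta$. All these monomials are then couplings of lower bands, since $\varphi\chi=\{\varphi,\varphi\eta\}$.

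In any other degree $\ell\neq r$, we write each monomial as a product $f_af_{\ell-a}$, using disjoint sets $\{a,\ell-a\}$ for different monomials. If $\alpha\geq2$, take $f_a=\varphi^{\lfloor\alpha/2\rfloor}$ and let $f_{\ell-a}$ be the cofactor. These values of $a$ are distinct multiples of $r$, and they are at most $\ell/2$. If $a=\ell/2$, the two factors coincide, as they must.

At most one monomial has $\alpha\leq1$. It is not $\varphi$, $\eta$, $\chi$ or $\varphi\chi$, so it equals $\eta$ times a nonconstant cofactor. Use these two factors, with $a=2r-2$. If $a\leq\ell/2$, there is no conflict with the other monomials because $r\nmid a$; when $a=\ell/2$, the cofactor is $\eta$. If $a>\ell/2$, the cofactor is $\varphi$ and $\ell=3r-2<r^2$, so there is no other monomial.

For $H=\SO(3)$ there is nothing to prove.\qed

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}

Write $v_i=f_{1,i}$. The space $S_2$ is spanned by the three vectors $[v_i,v_j]_2$. The space $S_3$ is spanned by the four vectors $[v_i,f_{2,q}]_3$ and by $[f_{2,1},f_{2,2}]_3$, the last coupling being alternating. Hence $\dim S\leq2\ell-1$. For $p\in S$, define $\Psi(p):N\to\R^2$ by $\Psi(p)g=(\langle J_{v_i}p,g\rangle)_{i=1,2}$.

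We claim that, for generic lower bands, $\dim S=2\ell-1$ and the space $\Psi(S)$ has dimension at least two and contains an invertible map. These conditions are Zariski open, so one example suffices. Let $v_1,v_2$ be the first two coordinate vectors. Over $\mathbb C$ they span $e_{1,\pm1}$, and $J_1,J_2$ span the raising and lowering operators.

For $\ell=2$, the space $S$ has weights $0,\pm2$ and $N$ has weights $\pm1$. Both $J_i$ map $S$ into $N$. So $\Psi(p)=0$ forces $p$ to be rotation invariant, hence zero. For nonzero zonal $p$, the vectors $J_1p,J_2p$ form a basis of $N$, and $\Psi(p)$ is invertible.

For $\ell=3$, let $f_{2,1},f_{2,2}$ be real harmonics proportional to $e_{2,0}$ and $c^+_{2,2}$. Then $S$ is spanned by $e_{3,\pm1},e_{3,\pm3},c^-_{3,2}$, and $N$ by $e_{3,0},c^+_{3,2}$. Raising and lowering the last two vectors gives four independent vectors in $S$. Thus $\Psi$ is onto, and the claim is proved.

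Fix such lower bands. The remaining assertions say that certain polynomials in $(p_1,p_2,g_1,g_2)$ are nonzero, so again one example suffices. The exceptional set of volumes is then semialgebraic and of measure zero, and so lies in a proper algebraic subset. An alternating form on a plane is multiplied by $\det Q$ under $Q$, so
\[
\Phi(Q)=\text{const}+\Psi(p_1)Qg_2-\Psi(p_2)Qg_1+\det(Q)\big(\langle J_{v_i}g_1,g_2\rangle\big)_{i=1,2}.
\]
This is affine in $(\cos\theta,\sin\theta)$ on each component. If we multiply $p_1,p_2$ by a large number and divide the equation by it, the last term becomes arbitrarily small. Since the assertions are open conditions, we may omit that term.

Choose $p_1,p_2$ so that $B=\Psi(p_1)^{-1}\Psi(p_2)$ exists and is not scalar. Choose an orthonormal basis $n_1,n_2$ of $N$ with $\langle Bn_2,n_1\rangle\neq0$, and let $\iota$ be the quarter-turn with $\iota n_1=n_2$. Take $g_1=tn_2$ and $g_2=n_1$. In the unknown $w=Qn_1$, the two systems are
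\[
(I\mp tB\iota)w=n_1-tBn_2,
\]
with the lower sign for reflections. For small $t\neq0$ both are nonsingular. The solution for reflections is $w=n_1-2tBn_2+O(t^2)$, and $\|w\|^2=1-4t\langle Bn_2,n_1\rangle+O(t^2)\neq1$.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Reduction to uniform rotations.}
Rotating one observation by $\nu$ leaves $\widehat M$ unchanged. It multiplies both $\mu_j$ and $Z_j$ on the left by $D_\ell(\nu)$, so it also leaves \eqref{eq:update} unchanged. Since $Y_j=\omega_j(F+\sigma\omega_j^{-1}\xi_j)$ and the noise is isotropic, the law of the output does not depend on the rotations. We may take them to be independent and uniform.

\medskip\noindent\emph{The sweep for the true group.}
We show by induction on $\ell$ that $\widehat F^H_\ell-F_\ell=\OP(\eps_n)$. At each seed degree we may replace $F$ by its image under a deterministic rotation that normalizes $H$ and fixes the lower bands. Such a rotation preserves $V^H$ and the genericity conditions of Lemmas~\ref{lem:span} and~\ref{lem:two} and Section~\ref{sec:seeds}. For $\ell=0$ the claim is \eqref{eq:Mrate}. At a non-seed degree it follows from Lemma~\ref{lem:span} and Theorem~\ref{thm:step}.

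At a seed degree, first apply the formulas of Section~\ref{sec:seeds} to the exact inputs. In the last case of (S1), the space $N$ is a line on which the cubic invariant is nonzero. This is clear for $\gD_k$ and is part of Lemma~\ref{lem:extremal} for $\gO$ and $\gI$. So the output is $F_\ell$. In case (S3), the output is $F_\ell$ by Lemma~\ref{lem:two}. In the other cases, the output is the image of $F_\ell$ under one of the following permitted rotations, or is $F_\ell$ itself.
\begin{itemize}
\item For $\gC_1$ at $\ell=1$: an element of $\SO(3)$. For $R\geq3$ this is ensured by (S1). For $R=2$, any isometry between two planes extends to a rotation.
\item For $\gC_k$ at $\ell=1$, with $k\geq2$: the half-turn about the $x$-axis.
\item For $\gC_k$ at $\ell=k\geq2$: a rotation about the $z$-axis. These rotations induce all of $\SO(P_k)$, which suffices for $R=1$. For $R\geq2$, the invariant in (S1) is a nonzero multiple of the signed area of $g_1,g_2$, so it excludes reflections.
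\item For $\gD_k$ at $\ell=k\geq3$: the rotation by $\pi/k$ about the $z$-axis, which is $-1$ on $P_k$.
\item For $\gD_2$: an element of $\gO$ permuting the coordinate axes.
\item For $\gT$: a quarter-turn about a coordinate axis, which changes the sign of $xyz$.
\end{itemize}

The formulas are smooth near the exact inputs, for lower bands in $V^H$. Indeed, $\dim S$ is locally constant, the leading Cholesky block is invertible, the signs in (S1) are locally constant, and the matrix $f_{2,1}$ in (S2) generically has simple eigenvalues. In (S3), the output does not depend on the orthonormal basis of $N$. The two systems are nonsingular, and the choice between them is locally constant, by Lemma~\ref{lem:two}. Hence \eqref{eq:Mrate} and the induction hypothesis give an error of $\OP(\eps_n)$. We conclude that
\begin{equation}
\dist(\widehat F^H,F)=\OP(\eps_n).
\label{eq:known}
\end{equation}

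\medskip\noindent\emph{Selection of the group.}
We first note that a rotation fixing $F$ fixes $V^H$ pointwise. For $\gC_1$, it fixes two independent vectors of $\R^3$. For $\gC_k$ with $2\leq k\leq L$, it fixes a nonzero vector on the $z$-axis and a nonzero vector of $P_k$, so it belongs to $\gC_k$. In all other cases, $S_\ell(F)$ and the columns of $F_\ell$ together span $V_\ell^H$ for every $\ell$.

By \eqref{eq:Mrate} and \eqref{eq:known}, the true group is accepted with probability tending to one. Let $H'$ be a candidate with $\dim V^{H'}\leq\dim V^H$. The map $M$ is proper, since it records $F_0$ and the norms of all other bands. Thus $M(V^{H'})$ is closed. If $M(F)\notin M(V^{H'})$, then $H'$ is rejected with probability tending to one, because $\widehat F^{H'}\in V^{H'}$.

Suppose instead that $M(F)\in M(V^{H'})$, and first let $(H,L)\neq(\gT,3)$. By Theorem~\ref{thm:ident}, $\nu F\in V^{H'}$ for some rotation $\nu$. Then $\nu^{-1}H'\nu$ fixes $F$, hence all of $V^H$. So $\nu V^H\subseteq V^{H'}$, and equality holds by dimension. If $(H,L)=(\gT,3)$, then $V_3^{H'}\neq0$ and $\dim V^{H'}\leq2R$. Hence $V_1^{H'}=V_2^{H'}=0$, and $H'=\gT$.

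Thus, with probability tending to one, $\widehat H$ is one of the finitely many candidates $H'$ for which $V^{H'}$ is a rotated copy of $V^H$. For each of them fix a rotation $\nu_{H'}$ with $\nu_{H'}V^H=V^{H'}$. For generic $F$, every $\nu_{H'}F$ is generic in $V^{H'}$. So \eqref{eq:known} holds for all these candidates, which proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $A$ be a nonzero skew-symmetric operator on $V_\ell^H$. Define $F^{(t)}$ by replacing $F_\ell$ with $e^{tA}F_\ell$. The map $F\mapsto F^{(t)}$ preserves the standard Gaussian measure $\gamma$ on $V^H$, as well as $F_0$ and all Gram matrices. For generic $F$, we have $AF_\ell\neq0$ and $S_\ell(F)=V_\ell^H$. So $M(F^{(t)})$ has nonzero derivative at $t=0$. Since $M$ is invariant and locally Lipschitz, there are $c,t_0>0$ and a bounded set $\mathcal B$ with $\gamma(\mathcal B)>0$ such that
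\[
\dist(F^{(t)},F)\geq ct\qquad(F\in\mathcal B,\ 0\leq t\leq t_0).
\]

Let $P_F$ be the law of one observation. For $F\in\mathcal B$ we claim that
\begin{equation}
\mathrm{KL}(P_{F^{(t)}}\|P_F)\leq\frac{Ct^2}{(\sigma+\sigma^3)^2}.
\label{eq:KL}
\end{equation}
For $\sigma\leq1$, convexity gives the bound $\|F^{(t)}-F\|^2/(2\sigma^2)$. For $\sigma\geq1$, discard the band of degree zero, which is independent of the others and has the same law in both cases. By Jensen's inequality, the density of $P_F$ relative to pure noise is then at least $e^{-\|F\|^2/(2\sigma^2)}$. Put $T_j(F)=\int(\nu F)^{\otimes j}d\nu$. Under pure noise, the inner product of the relative densities of $P_F$ and $P_{F'}$ is
\[
\iint e^{\langle\nu F,\nu'F'\rangle/\sigma^2}d\nu\,d\nu'=\sum_{j\geq0}\frac{\langle T_j(F),T_j(F')\rangle}{j!\,\sigma^{2j}}.
\]
Therefore
\[
\mathrm{KL}(P_{F^{(t)}}\|P_F)\leq\chi^2(P_{F^{(t)}}\|P_F)\leq e^{\|F\|^2/(2\sigma^2)}\sum_{j\geq1}\frac{\|T_j(F^{(t)})-T_j(F)\|^2}{j!\,\sigma^{2j}}.
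\]
The terms $j=1,2$ vanish, and $\|T_j(F^{(t)})-T_j(F)\|\leq j\|F\|^{j-1}\|F^{(t)}-F\|$. This proves \eqref{eq:KL}.

Take $t_n=t_0\min\{\eps_n,1\}$. The divergence between the two laws of $n$ observations is then at most a constant $C'$. For any test between two laws, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma 2.6]{tsybakov}. Hence $a_n(F)=P_F^{\otimes n}\{\dist(\widehat F,F)\geq ct_n/2\}$ satisfies $a_n(F)+a_n(F^{(t_n)})\geq\frac12e^{-C'}$ on $\mathcal B$. Integrating gives $\int a_n\,d\gamma\geq\frac14e^{-C'}\gamma(\mathcal B)$ for all $n$. By dominated convergence, $a_n$ cannot tend to zero almost everywhere.\qed

\section{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

We first characterize the octahedral and icosahedral harmonics by their cubic invariant. Step~2 below adapts the classical description of the polyhedral forms by their fourth transvectant, due to Wedekind, Klein and Gordan.

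\begin{lemma}
\label{lem:extremal}
Let $(H,r)$ be $(\gO,4)$ or $(\gI,6)$, and let $\varphi$ be a unit vector in $V_r^H$. For $u\in V_r$ put $\kappa(u)=\langle[u,u]_r,u\rangle$. Then $\kappa(\varphi)\neq0$, and every unit vector $u$ with $\kappa(u)=\kappa(\varphi)$ is a rotation of $\varphi$.
\end{lemma}

\begin{proof}
We show that every maximizer of $|\kappa|$ on the unit sphere is a rotation of $\pm\varphi$, and that $\kappa(\varphi)\neq0$. Since $\kappa$ is odd, this proves the lemma.

\emph{Step 1: equations for a maximizer.}
Normalize the couplings to be the orthogonal projections $V_r\otimes V_r\to V_j$, and put $\cN_j(u)=\|[u,u]_j\|^2$. Expand $u=\sum_mu_mY^m$ in the standard complex orthonormal harmonics. The zonal coefficient of $[u,u]_j$ is $\sum_m|u_m|^2t_j(|m|)$, where $t_j(m)=(-1)^m\langle r\,m\;r\,{-m}\mid j\,0\rangle$. The Clebsch--Gordan coefficients that we need are, for $m=0,\ldots,r$,
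\[
\begin{array}{ll}
r=4:&t_4=(18,9,-11,-21,14)/\sqrt{2002};\\[2pt]
r=6:&t_2=(-14,-13,-10,-5,2,11,22)/\sqrt{2002},\\[2pt]
&t_6=(-40,-20,22,43,8,-55,22)/\sqrt{14212},\\[2pt]
&t_8=(70,10,-71,-19,89,-55,11)/\sqrt{38038}.
\end{array}
\]
Up to sign and rotation, the invariant harmonics are
\[
\varphi=\sqrt{\tfrac7{12}}\,Y^0+\sqrt{\tfrac5{24}}\,(Y^4+Y^{-4})\quad(r=4),\qquad
\varphi=\tfrac{\sqrt{11}}5\,Y^0+\tfrac{\sqrt7}5\,(Y^5-Y^{-5})\quad(r=6).
\]
By symmetry, $[u,u]_r=\kappa(u)u$ for $u=\varphi$ and for $u=Y^0$. So $\kappa$ can be read from the zonal coefficient in these cases.

For $r=4$ we obtain $\kappa(\varphi)^2=98/429>162/1001=\kappa(Y^0)^2$. The invariant trilinear form on $V_4$ is symmetric, so a maximizer $u$ satisfies the Lagrange condition
\begin{equation}
[u,u]_4=\kappa(u)u,\qquad\kappa(u)\neq0.
\label{eq:oct}
\end{equation}
It is not a rotated zonal harmonic.

For $r=6$ we obtain the following values, using $V_2^{\gI}=V_8^{\gI}=0$ in the first row.
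\[
\begin{array}{c|ccc}
u&\cN_2&\cN_6&\cN_8\\ \hline
\varphi&0&121/323&0\\
Y^0&14/143&400/3553&350/2717\\
(Y^6+Y^{-6})/\sqrt2&22/91&11/323&11/3458
\end{array}
\]
The quartic invariants of $V_6$ form a space of dimension three. Indeed, by Hermite reciprocity this is the dimension of the degree-twelve invariants of a binary quartic, whose invariant ring is freely generated in degrees two and three \cite{springer}. The table shows that $\|u\|^4,\cN_2,\cN_8$ are linearly independent, and it determines the expansion
\[
\cN_6(u)=\frac{121}{323}\|u\|^4-\frac{9919}{7106}\,\cN_2(u)-\frac{182}{187}\,\cN_8(u).
\]
For a unit vector, therefore, $\kappa(u)^2\leq\cN_6(u)\leq121/323=\kappa(\varphi)^2$. A maximizer satisfies
\begin{equation}
[u,u]_8=0.
\label{eq:ico}
\end{equation}

\emph{Step 2: complex equivalence.}
Regard a maximizer $u$ as a binary form of degree $d=2r$. Because $u$ is a real harmonic, its roots on the Riemann sphere, with multiplicities, are invariant under the antipodal map. In particular, no multiplicity exceeds $r$. In the chart $s=1$, the fourth transvectant $[u,u]_{d-4}$ is a nonzero multiple of
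\[
\mathcal Tu=d(d-1)\,uu''''-4(d-1)(d-3)\,u'u'''+3(d-2)(d-3)\,(u'')^2.
\]
Equations \eqref{eq:oct} and \eqref{eq:ico} read $\mathcal Tu=\lambda u$, with $\lambda\neq0$ for $d=8$ and $\lambda=0$ for $d=12$.

Rotate any root to $t=0$, and write $u=\sum_{j\geq m}a_jt^j$ with $a_m\neq0$. If $m\geq2$, the lowest term of $\mathcal Tu$ is
\[
6m(m-1)(d-m)(d-m-1)\,a_m^2\,t^{2m-4}\neq0.
\]
This is impossible for $d=12$. For $d=8$ it forces $m=4$, so that $u$ is zonal, which was excluded. Hence all roots are simple.

A substitution $s\mapsto s+ct$ now makes $a_2=0$. For $j\geq3$, the coefficient of $t^{j-3}$ in $\mathcal Tu=\lambda u$ gives
\begin{equation}
j(j-1)(j-2)(d-1)(dj-7d+12)\,a_1a_j=\lambda a_{j-3}+\sum_{i=2}^{j-1}b_{ij}\,a_ia_{j+1-i},
\label{eq:rec}
\end{equation}
where the $b_{ij}$ depend only on $d$. For $d=8$, the factor on the left never vanishes. Rescaling $u$ and $t$ makes $a_1=\lambda=1$, and then \eqref{eq:rec} determines $u$. For $d=12$, the factor vanishes only at $j=6$. Thus $a_3=a_4=a_5=0$, and $a_1,a_6$ determine $u$. If $a_6=0$, then $u=a_1s^{11}t$ has a multiple root. So $a_6\neq0$, and rescaling makes $a_1=a_6=1$.

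The same reasoning applies to $\varphi$, which satisfies the same equation and is not a rotated zonal harmonic. Hence $u$ is a scalar multiple of $g\varphi$ for some $g\in\mathsf{SL}_2(\mathbb C)$.

\emph{Step 3: equivalence under a rotation.}
Write $g=hb$ with $h\in\mathsf{SU}(2)$ and $b$ positive definite Hermitian. Let $\mathcal Z$ be the set of roots of $\varphi$, and let $\alpha$ be the antipodal map. Both $\mathcal Z$ and $b\mathcal Z$ are invariant under $\alpha$, and $\alpha b=b^{-1}\alpha$. Thus $b\mathcal Z=\alpha b\mathcal Z=b^{-1}\mathcal Z$. The M\"obius map $b^2$ permutes a finite set of at least three points, so it has finite order. Since $b$ is positive definite with determinant one, $b=I$. The real unit vectors $u$ and $h\varphi$ are proportional, and so $u=\pm h\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}(a)]
Let $M(F')=M(F)$. Then $F_0'=F_0$. Suppose that, after a rotation of $F'$, the bands below $\ell$ agree. By the bispectrum equations, $f'_{\ell,q}$ and $f_{\ell,q}$ have the same projection $p_q$ on $S_\ell(F)$. Write
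\[
f'_{\ell,q}=p_q+g_q',\qquad g_q'\perp S_\ell(F).
\]
The $g'_q$ have the same Gram matrix as the $g_q=f_{\ell,q}-p_q$, but we do not yet know that they are fixed by $H$. At a non-seed degree, $g_q=0$ by Lemma~\ref{lem:span}, so $F_\ell'=F_\ell$. It remains to treat the seed degrees.

\emph{Cyclic groups at $\ell=1$.}
Equal Gram matrices give $F_1'=QF_1$ with $Q\in\mathsf O(3)$. If $F_1$ has rank at most two, we can choose $Q\in\SO(3)$. Otherwise the $3\times3$ minors force $\det Q=1$.

\emph{The group $\gC_1$ with $R=2$, at $\ell=2,3$.}
Here $N$ is the whole complement of $S_\ell(F)$ in $V_\ell$, so $g_q'=Qg_q$ with $Q\in\mathsf O(N)$. The invariants give $\Phi(Q)=\Phi(I)$, and Lemma~\ref{lem:two} gives $Q=I$.

\emph{Dihedral groups at $\ell=2$.}
The columns of $F_2$ span $V_2^H$. Hence there is a linear isometry $\psi:V_2^H\to V_2$ with $f'_{2,q}=\psi(f_{2,q})$, and $\tr\psi(A)^3=\tr A^3$ for all $A\in V_2^H$. Thus $A$ and $\psi(A)$ have the same eigenvalues. For $k\geq3$, the space $V_2^H$ is a line, so $\psi$ is induced by a rotation. For $k=2$, let $e_1,e_2,e_3$ be the coordinate vectors. Then $\psi(e_ie_i^\top-I/3)=v_iv_i^\top-I/3$ for some unit vectors $v_i$. Summing over $i$ gives $\sum_iv_iv_i^\top=I$, so the $v_i$ are orthonormal. After a change of sign if necessary, they are the columns of a rotation that induces $\psi$.

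\emph{The groups $\gC_k$ and $\gD_k$ at $\ell=k\geq3$.}
The matrix $A=f_{2,1}=f'_{2,1}$ is a nonzero multiple of $\operatorname{diag}(-1,-1,2)$. For $u\in V_k$, the cubic invariant $\sum_{i,j}A_{ij}\langle J_iu,J_ju\rangle$ is the same multiple of
\[
3\|J_3u\|^2-k(k+1)\|u\|^2.
\]
Since $p_q$ is zonal, we get $\|J_3g'_q\|=\|J_3g_q\|=k\|g_q\|=k\|g_q'\|$. The operator $J_3$ has norm $k$ on $V_k$ and attains it only on $P_k$. Hence $g_q'\in P_k$.

If the $g_q$ are collinear, as they are for $\gD_k$, an element of $\SO(P_k)$ carries the $g_q'$ to the $g_q$. For $\gC_k$, the invariants $\langle J_{f_{1,1}}f_{k,q},f_{k,q'}\rangle$ show that the two families have the same signed areas, so such an element exists in general. It is induced by a rotation about the $z$-axis, which fixes the lower bands and the $p_q$.

\emph{The group $\gC_2$ at $\ell=2$.}
Since $R\geq2$, the $g_q$ span $P_2$. So $g_q'=\psi(g_q)$ for a linear isometry $\psi:P_2\to V_2$. By the invariants $\langle J_{f_{1,1}}f_{2,q},f_{2,q'}\rangle$, the map $\psi$ preserves the form $\langle J_3\cdot,\cdot\rangle$. Choose an orthonormal basis $u,v$ of $P_2$ with $J_3u=2v$. Then $\langle J_3\psi u,\psi v\rangle=2$, so $J_3$ attains its norm at both $\psi u$ and $\psi v$. Thus $\psi$ maps $P_2$ to itself and preserves its orientation. We finish with a rotation about the $z$-axis.

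\emph{The groups $\gO$ and $\gI$.}
At the seed degree $r$, we have $F_r=\varphi a^\top$ with $a\neq0$. Equal Gram matrices give $F_r'=ua^\top$ for a unit vector $u$, and the bispectrum gives $\kappa(u)=\kappa(\varphi)$. By Lemma~\ref{lem:extremal}, $u$ is a rotation of $\varphi$. The bands $1,\ldots,r-1$ vanish, so rotating $F'$ does not affect them.

\emph{The group $\gT$ with $L\geq4$.}
The bands of degrees one and two vanish. The line $V_4^{\gT}=V_4^{\gO}$ is spanned by $x^4+y^4+z^4-\frac35(x^2+y^2+z^2)^2$. By the previous case, we may rotate $F'$ so that $F_4'=F_4$. Next, $F_3=\varphi a^\top$ with $\varphi=xyz$ and $a\neq0$, and $F_3'=ua^\top$ with $\|u\|=\|\varphi\|$.

View $f_{4,1}$ as a traceless symmetric tensor $B$. The cubic invariant $\sum B_{ijkl}\langle J_iJ_jJ_kJ_lu,u\rangle$ is a nonzero multiple of $\sum_i\|J_i^2u\|^2-c\|u\|^2$ for a constant $c$, because the isotropic term in $B$ acts as a scalar. Hence $\sum_i\|J_i^2u\|^2=\sum_i\|J_i^2\varphi\|^2$. Since $\sum_iJ_i^2=-12$ on $V_3$,
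\[
\sum_i\|J_i^2u+4u\|^2=\sum_i\|J_i^2u\|^2-48\|u\|^2.
\]
The left side vanishes for $\varphi=xyz$, and therefore for $u$. The equation $J_3^2u=-4u$ places $u$ in $\spn\{xyz,\,z(x^2-y^2)\}$. The equation $J_1^2u=-4u$ places it in $\spn\{xyz,\,x(y^2-z^2)\}$. So $u=\pm\varphi$. A quarter-turn about a coordinate axis corrects the sign.

This covers every seed degree, and the induction gives $F'=F$ after a rotation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}(b)]
We use that $[u,u]_j=0$ for odd $j$.

For $(\gT,3)$, we have $F_1=F_2=0$ and $F_3=\varphi a^\top$ with $\varphi=xyz$. If $\varphi$ is replaced by any $u\in V_3$ of the same norm, the Gram matrix is unchanged and all bispectrum entries remain zero. For $a\neq0$ these volumes form a six-dimensional sphere, which is not a single orbit.

Let $R=1$ and $L=2$, and write $v=f_{1,1}$ and $A=f_{2,1}$. The vector $v$ enters $M$ only through $\|v\|^2$ and $v^\top Av$. Suppose that $A$ has simple eigenvalues and that $v^\top Av/\|v\|^2$ lies strictly between the extreme ones. This defines a nonempty open subset of both $V^{\gC_1}$ and $V^{\gC_2}$. Infinitely many vectors $v'$ then give the same two values, whereas only finitely many rotations fix $A$.

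Finally, let $R=1$ and $(H,L)=(\gD_2,3)$. Then $F_1=0$. On a nonempty open set, $A=f_{2,1}$ has simple eigenvalues and $u=f_{3,1}$ is a nonzero multiple of $xyz$. The vector $u$ enters $M$ only through $\|u\|^2$ and $\langle[u,u]_2,A\rangle$. The latter is zero, since $[u,u]_2\in V_2^{\gT}=0$. The quadratic form $u'\mapsto\langle[u',u']_2,A\rangle$ on $V_3$ is traceless, because its trace is an invariant linear function of $A$. It therefore has infinitely many zeros of norm $\|u\|$. Again only finitely many rotations fix $A$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bbe} A.~Balanov, T.~Bendory, and D.~Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

\bibitem{bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.

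\bibitem{bnr} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2, 2020.

\bibitem{bekk} T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer. Orbit recovery for spherical functions. arXiv:2508.02674, version of July 2026.

\bibitem{bekks} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590, 2026.

\bibitem{busse} F.~H. Busse. Patterns of convection in spherical shells. \emph{J. Fluid Mech.}, 72, 1975.

\bibitem{carroll} R.~J. Carroll, D.~Ruppert, L.~A. Stefanski, and C.~M. Crainiceanu. \emph{Measurement Error in Nonlinear Models}. Chapman \& Hall/CRC, second edition, 2006.

\bibitem{es} D.~Edidin and M.~Satriano. Orbit recovery for band-limited functions. arXiv:2306.00155, 2023.

\bibitem{fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. \emph{Ann. Statist.}, 52, 2024.

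\bibitem{kakarala} R.~Kakarala. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach. \emph{J. Math. Imaging Vision}, 44, 2012.

\bibitem{klein} F.~Klein. \emph{Vorlesungen \"uber das Ikosaeder und die Aufl\"osung der Gleichungen vom f\"unften Grade}. Teubner, 1884.

\bibitem{kbb} S.~Kreymer, A.~Balanov, and T.~Bendory. A fast approximate maximum likelihood estimator for low SNR multi-reference alignment. arXiv:2601.04831, 2026.

\bibitem{lm} A.~Liu and A.~Moitra. Algorithms from invariants: smoothed analysis of orbit recovery over SO(3). arXiv:2106.02680, 2021.

\bibitem{olver} P.~J. Olver. \emph{Classical Invariant Theory}. Cambridge University Press, 1999.

\bibitem{perry} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.}, 1, 2019.

\bibitem{sx} N.~Sharon and S.~Xu. Distribution-free symmetry detection in multi-reference alignment at low SNR. arXiv:2611.11872, 2026.

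\bibitem{springer} T.~A. Springer. \emph{Invariant Theory}. Lecture Notes in Mathematics 585, Springer, 1977.

\bibitem{snr} P.~J. Steinhardt, D.~R. Nelson, and M.~Ronchetti. Bond-orientational order in liquids and glasses. \emph{Phys. Rev. B}, 28, 1983.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{Proc. ICML}, 2016.

\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
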